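# Necessary and Sufficient Conditions for a Preconditioning Formula to Yield a Conjugate-Gradient Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theorems of Faber and Manteuffel and of Joubert and Young determine the matrices for which generalized conjugate-gradient algorithms simplify, but the auxiliary matrix they supply is built from eigenvectors. We treat the corresponding question for preconditioning formulas. These are fixed rational expressions in square matrices and their adjoints, required to work on an open family of data of every order that is closed under direct sums.

Let the family be connected and the formula irreducible, as is every nonconstant formula without block structure. Then simplification is possible for almost all data of large order if and only if the eigenvalues lie on a fixed line. In that case the auxiliary matrix is itself given by a formula, which needs only the inverses already present and their adjoints.

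We also prove a lower bound for solution methods with any block structure. If the formulas are defined at the zero matrix and simplify on a family containing $tI$ for all $0<t\le1$, then in the worst case order $\kappa$ steps are needed on Hermitian positive definite problems with condition number at most $\kappa$. This is the rate of the normal equations.

## 1. INTRODUCTION

Consider a nonsingular linear system

$$\hat Au=\hat b \tag{1.1}$$

whose matrix need not be Hermitian. Before an iteration is applied, (1.1) is usually replaced by a system

$$Aw=b. \tag{1.2}$$

This may be a preconditioned system, with $A=Q^{-1}\hat A$, or a larger system from whose solution $u$ can be recovered. The generalized conjugate-gradient (CG) method of Young and Jea [27] selects $w^{(n)}\in w^{(0)}+K_n(r^{(0)},A)$ so that $Zr^{(n)}$ is orthogonal to the Krylov space $K_n(r^{(0)},A)$. Here $r^{(n)}=b-Aw^{(n)}$, and the auxiliary matrix $Z$ is such that $H=ZA$ is *definite*: $v^*Hv\ne0$ for $v\neq0$. When $H$ is Hermitian positive definite (HPD), the method minimizes the $H$-norm of the error.

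We write $A\in\mathrm{OD}(s,H)$ if, for every $r^{(0)}$, the ORTHODIR implementation needs only the $s$ latest direction vectors. Faber and Manteuffel [9, 10] characterized this class; see also [19]. Their results give

$$A\in \mathrm{OD}(s,H)\ \Rightarrow\ \text{the distinct eigenvalues of }A\text{ are collinear or number at most }(s+1)^2. \tag{1.3}$$

Joubert and Young [16] showed that ORTHOMIN and ORTHORES simplify for essentially the same matrices. Conversely, if $V^{-1}AV$ is diagonal with collinear entries, then $H=V^{-*}V^{-1}$ gives a three-term recurrence [16, Section 7].

Two questions remain. The first is whether a usable auxiliary matrix exists, since $V$ is not available in practice. Explicit choices are listed in [16, Section 8] for HPD preconditioning, for the GCW method of Concus and Golub [6] and Widlund [24], for polynomial preconditioning, and for generalized normal equations. Ashby, Manteuffel, and Saylor [2] arranged such cases in a taxonomy. Further inner products have been found, one construction at a time, for saddle-point problems [3, 18, 21]. These works do not decide whether a preconditioning can always produce real eigenvalues and yet have no explicit inner product.

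The second question concerns speed. The normal equations apply to every $\hat A$ but square its condition number. One might hope that a better combination of $\hat A$ and $\hat A^*$, perhaps in a block system and with an unusual inner product, would avoid this.

We study both questions for formulas which must work on an open family of data of every order, closed under direct sums. Theorem 2.1 shows that, for an irreducible formula on a connected family, the existence of auxiliary matrices forces the existence of an explicit one, valid for almost all data of large order. Theorem 2.2 concerns formulas that are defined at $\hat A=0$ and simplify on a family containing the matrices $tI$, $0<t\le 1$. It shows that none of them improves on the worst-case order of the normal equations, however thin the family is.

Dereziński, Epperly, and Meyer [7] proved that general systems require order $\kappa$ matrix-vector products, using indefinite matrices. The bound here is of a different kind. It holds on HPD matrices, where order $\sqrt\kappa$ products suffice, and it is caused solely by the demand that the same formula simplify on nearby non-Hermitian matrices.

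The closest algebraic result known to us is due to Volčič [23]. Two noncommutative polynomials $f,h$ with the same eigenvalues at all matrix arguments satisfy $fa=ah$ for a nonzero polynomial $a$. For a polynomial without block structure this gives a symmetrizer in the sense of Jea and Young [15], but not a definite one. Our proofs rest on theorems of Helton, Klep, and Volčič about determinants of linear pencils [13, 17]; real zeros of such determinants are studied in [14]. We combine these with Krein's principle that eigenvalues of opposite sign characteristic can leave the real axis when they collide [26].

Section 2 contains the definitions and the main theorems. Section 3 replaces a formula by a linear pencil. Section 4 shows that, within an irreducible pencil, the sign of an eigenvalue does not depend on the data. The main theorems are proved in Sections 5 and 6. Section 7 treats special cases and shows the need for the principal hypotheses. The results quoted from algebra are stated in Appendix A.

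## 2. PRECONDITIONING FORMULAS

The *data* form a tuple $X=(X_1,\dots,X_g)$ of Hermitian matrices of order $N$. A general matrix is entered as a pair, for example $\hat A=X_1+iX_2$, so that its adjoint is also available. The other $X_j$ may describe preconditioners or square blocks of a larger matrix.

A *formula* is a finite expression built from the $X_j$ and constant matrices by forming block arrays, sums, products, and inverses. A constant matrix $C$ stands for $C\otimes I_N$. Thus the value of an $m\times m$ formula has order $mN$, while the formula itself does not depend on $N$. Up to a permutation, its value at $X\oplus X'$ is the direct sum of its values at $X$ and $X'$.

A *family* $U$ consists of nonempty open sets $U_N$ of data of order $N=1,2,\dots$, such that $X,X'\in U$ implies $X\oplus X'\in U$. It is *connected* if every $U_N$ is connected. Examples are the set of all data, the set where $X_1$ is HPD, and the sector where both matrices $\delta X_1\pm X_2$ are HPD. A statement holds *generically* if, for every sufficiently large $N$, it holds at almost every $X\in U_N$.

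A formula can be regarded as a matrix over the skew field $\mathbb D$ of noncommutative rational functions (Theorem A.1). A square formula is *irreducible* if it is not constant and is not similar over $\mathbb D$ to a block triangular matrix with more than one diagonal block. Every nonconstant $1\times1$ formula is irreducible.

For a square formula $A$ defined on $U$, we consider three conditions.

**CONDITION α.** There is an integer $s$ such that, generically, $A(X)$ is nonsingular and lies in $\mathrm{OD}(s,H)$ for some definite $H$. The matrix $H$ may depend on $X$ in any way.

**CONDITION β.** One straight line contains the eigenvalues of $A(X)$ for all $X\in U$.

**CONDITION γ.** There are real numbers $r,\theta$ and a formula $G$ with the following properties.

1. The entries of $G$ are polynomials in the data, the blocks of the inverses occurring in $A$, and the adjoints of those blocks.
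2. $G$ and $G(e^{-i\theta}A-irI)$ are Hermitian on $U$.
3. $G$ is positive semidefinite on $U$ and generically HPD.

By [16], simplification of ORTHOMIN or ORTHORES implies that of ORTHODIR, so Condition α covers all three algorithms.

**THEOREM 2.1.** *For an irreducible formula defined on a connected family, Conditions α, β, and γ are equivalent.*

Under Condition γ, the choice $Z=A^*G$, $H=A^*GA$ generically gives $\mathrm{OD}(2,H)$. If $G$ is HPD and the convex hull of the eigenvalues of $A$ omits the origin, then $Z=G$ and $H=GA$ are both definite, and all three algorithms simplify. Applying $G$ to a vector takes a number of matrix-vector products and inner solves that is independent of $N$. If $A$ contains no inverse, neither does $G$.

For the second theorem let $g=2$ and $\hat A=X_1+iX_2$. Any other data may be fixed at scalar values. A *solution method* on $U$ is a triple of formulas $A,E,F$, of sizes $m\times m$, $1\times m$, $m\times1$, such that $A$ is nonsingular and

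$$\hat A^{-1}=EA^{-1}F\qquad\text{on }U. \tag{2.1}$$

One solves $Aw=F\hat b$ and sets $u=Ew$.

**THEOREM 2.2.** *Let $U$ be a family containing the scalars $\hat A=t$, $0<t\le1$. Let $A,E,F$ be a solution method on $U$ whose formulas are also defined at $\hat A=0$, and suppose that Condition α or Condition β holds. Then there are constants $c,\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and $n\geq1$ there is a diagonal $\hat A\in U$, with entries in $[1/\kappa,1]$, such that*

$$\max_{\mu\in\operatorname{spec}A}|p(\mu)|\ \ge\ e^{-cn/\kappa} \tag{2.2}$$

*for all polynomials $p$ with $\deg p\le n$ and $p(0)=1$. Moreover, if this $A$ is normal with respect to an HPD matrix $H$, then for some initial guess $w^{(0)}\ne A^{-1}b$,*

$$\|w-A^{-1}b\|_H\ \ge\ e^{-cn/\kappa}\,\|w^{(0)}-A^{-1}b\|_H\qquad\text{for all }w\in w^{(0)}+K_n(r^{(0)},A). \tag{2.3}$$

Neither irreducibility nor connectedness is assumed here, and formulas without inverses are always defined at zero. The normal equations attain the bound, apart from constants. Note that (2.3) is a worst case over initial guesses for (1.2). For $m=1$ it is equally a worst case over $\hat b$ with initial guess zero.

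We record at once the easy part of the argument.

**LEMMA 2.3.** *Let $\Sigma$ be the set of all eigenvalues of all $A(X)$, $X\in U$. If $\Sigma$ is infinite, then Condition α implies Condition β.*

*Proof.* The conclusion of (1.3) is preserved under limits, so it holds at every $X\in U$ of large order. By taking direct sums, any finite subset of $\Sigma$ can be placed in the spectrum of one such $A(X)$. Hence every finite subset with more than $(s+1)^2$ points is collinear. ∎

## 3. LINEARIZATION

Fix a scalar point $\xi\in U_1$ and put $Y_j=X_j-\xi_jI$. For a tuple $T=(T_1,\dots,T_g)$ of constant square matrices, define the pencil

$$L_T(X)=I-\sum_jT_j\otimes Y_j .$$

We call $T$ *irreducible* if it is not zero and the $T_j$ have no nontrivial common invariant subspace. Replacing $X$ by $X\oplus\xi\oplus\dots\oplus\xi$ will be called *padding*. It keeps $X$ in $U$ and only appends an identity block to $L_T(X)$.

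The next lemma is a form of the realization theorem that goes back to Schützenberger [20]. We include the proof to keep track of the inverses.

**LEMMA 3.1.** *Let $A$ be a formula defined at $\xi$. There are constant matrices $D,C,B_j,T_j$ and a formula $R$ such that*

$$A=D+CR,\qquad L_TR=B,\qquad\text{where } B=\sum_jB_j\otimes Y_j .$$

*The entries of $R$ are polynomials in the data and the blocks of the inverses occurring in $A$. The pencil $L_T$ is nonsingular at every tuple, Hermitian or not, at which $A$ is defined.*

*Proof.* We use induction on the construction of $A$. A constant needs no $R$, and for $X_j$ we take $R=Y_j$, $T=0$. For a sum we stack the two matrices $R$.

For a product we have $AA'=DD'+C(RA')+DC'R'$. We stack $RA'$ on $R'$, and the new pencil is

$$\begin{pmatrix}L_T&-BC'\\0&L_{T'}\end{pmatrix}.$$

Block arrays are sums of products with constants.

For an inverse, $D=A(\xi)$ is nonsingular and $A^{-1}=D^{-1}-D^{-1}C(RA^{-1})$. Moreover

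$$(L_T+BD^{-1}C)\,RA^{-1}=BD^{-1},$$

and the new pencil has determinant $\det L_T\,\det A/(\det D)^N$. ∎

Now let $A$ be square. For $\lambda\notin\operatorname{spec}D$ put

$$T_j(\lambda)=T_j+B_j(\lambda I-D)^{-1}C .$$

The two Schur complements of

$$\begin{pmatrix}\lambda I-D&-C\\-B&L_T\end{pmatrix} \tag{3.1}$$

are $\lambda I-A$ and $L_{T(\lambda)}$. Consequently

$$\det(\lambda I-A)\,\det L_T=\det(\lambda I-D)^N\det L_{T(\lambda)}, \tag{3.2}$$

and $v\mapsto Rv$ maps $\ker(\lambda I-A)$ bijectively onto $\ker L_{T(\lambda)}$.

**LEMMA 3.2.** *Near every $\lambda_0$ outside a finite set, $T(\lambda)$ is analytically similar to a block triangular tuple. Each diagonal block is either identically zero or irreducible for every $\lambda$ near $\lambda_0$.*

*Proof.* Take a composition series over the algebraic closure of $\mathbb C(\lambda)$. By Burnside's theorem, each nonzero diagonal block generates a full matrix algebra. This is expressed by the nonvanishing of an algebraic function of $\lambda$. Exclude the zeros of these functions and the poles and branch points of all matrices involved. ∎

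## 4. THE SIGN OF AN EIGENVALUE

Throughout this section $\tau(\lambda)$ is an analytic tuple on a disk centered on the real axis, irreducible for each $\lambda$. We put $\Delta(\lambda,X)=\det L_{\tau(\lambda)}(X)$ and assume that

$$\Delta(\lambda,X)\ne0\qquad\text{for nonreal }\lambda\text{ and all }X\in U. \tag{4.1}$$

If $A$ has real eigenvalues on $U$, then by (3.2) this holds for the irreducible blocks of Lemma 3.2.

A zero $(\lambda,X)$ of $\Delta$, with $X\in U$, is *smooth* if $\nabla_X\Delta\neq0$ there. Padding preserves smoothness. A real number $\lambda$ is *essential* if it occurs in some smooth zero.

By Theorem A.2, for fixed $\lambda$ and large $N$ the polynomial $\Delta(\lambda,\cdot)$ is irreducible. We shall also use the fact that a complex variety of codimension at least two meets the Hermitian tuples in a set of real codimension at least two.

**LEMMA 4.1.** *Let $\lambda$ be real and not essential, and let $N$ be large. In every connected open subset of $U_N$, the points where $\Delta(\lambda,X)\ne0$ form a connected dense set.*

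*Proof.* The zeros in $U_N$ are common zeros of an irreducible polynomial and its gradient. They therefore lie in an algebraic set of real codimension at least two. ∎

**LEMMA 4.2.** *Let $(\lambda_0,X)$ be a smooth zero. Then:*

1. *$\lambda_0$ is a simple zero of $\Delta(\cdot,X)$.*
2. *Every real $\lambda$ near $\lambda_0$ occurs in a smooth zero near $(\lambda_0,X)$.*
3. *If $\Delta(\lambda_0,\cdot)$ is irreducible, it divides every polynomial that vanishes at its Hermitian zeros near $X$.*

*Proof.* By the Weierstrass preparation theorem, $\Delta$ is locally a nonvanishing function times a monic polynomial $\omega$ in $\lambda$, with $\omega(\lambda,X)=(\lambda-\lambda_0)^k$. For Hermitian data the roots of $\omega$ are real by (4.1), and hence so are its coefficients.

Choose a Hermitian direction $W$ in which $\omega(\lambda_0,\cdot)$ has derivative $1$. For small $\varepsilon>0$, the roots at $X+\varepsilon W$ are $\lambda_0+\varepsilon^{1/k}(\zeta+o(1))$, where $\zeta^k=-1$. They can all be real only if $k=1$. This proves (1).

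The implicit function theorem gives (2). It also shows that the Hermitian zeros of $\Delta(\lambda_0,\cdot)$ near $X$ form a real hypersurface. Two coprime polynomials cannot both vanish on it, which proves (3). ∎

For a Hermitian matrix $M$, let $\nu(M)$ be the number of its negative eigenvalues. A subscript $\lambda$ denotes a derivative.

**THEOREM 4.3.** *Let $\lambda_0$ be essential. For real $\lambda$ near $\lambda_0$ there is a nonsingular Hermitian matrix $P(\lambda)$, analytic in $\lambda$, such that*

$$M(\lambda,X)=(P(\lambda)\otimes I)\,L_{\tau(\lambda)}(X)$$

*is Hermitian for all Hermitian $X$, and*

$$M_\lambda(\lambda,X)\ \text{ is positive definite on }\ker M(\lambda,X)\quad\text{for every }X\in U. \tag{4.2}$$

*Every Hermitian solution of $P\tau_j(\lambda)=\tau_j(\lambda)^*P$, $j=1,\dots,g$, is a real multiple of $P(\lambda)$.*

*Proof.*

(1) *Existence of $P$.* Let $\lambda$ be real and near $\lambda_0$. By Lemma 4.2 and padding, it occurs in smooth zeros of every large order. For Hermitian $X$ we have

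$$\det L_{\tau(\lambda)^*}(X)=\overline{\Delta(\lambda,X)},$$

so by Lemma 4.2(3) the left side is divisible by $\Delta(\lambda,\cdot)$. Both polynomials are irreducible and equal $1$ at $X=\xi I$, so they coincide. By Theorem A.3, $\tau(\lambda)$ and $\tau(\lambda)^*$ are similar.

By Schur's lemma the solutions of $P\tau_j=\tau_j^*P$ form a complex line whose nonzero members are nonsingular. This line is closed under adjoints, so the Hermitian solutions form a real line. Since the dimension is constant, a nonzero Hermitian solution can be chosen analytically in $\lambda$.

(2) *The sign of a smooth zero.* At a smooth zero, $\lambda$ is a simple zero of $\det M$. The kernel of $M$ is therefore spanned by one unit vector $\rho$. The adjugate of $M$ is a nonzero multiple of $\rho\rho^*$, and $a=\rho^*M_\lambda\rho\ne0$. We call the sign of $a$ the sign of the zero. It is locally constant and is unchanged by padding.

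(3) *Claim: smooth zeros with the same $\lambda$ have the same sign.* Suppose that $(\lambda,X)$ and $(\lambda,X')$ have kernel vectors $\rho,\rho'$ and values $a,a'$ with $aa'<0$. Pad them to the same large order $N$. For an arbitrary complex tuple $W$ of order $N$, put

$$\Phi(W)=\sum_jP(\lambda)\tau_j(\lambda)\otimes W_j,\qquad X_\varepsilon=\begin{pmatrix}X&\varepsilon W\\ \varepsilon W^*&X'\end{pmatrix}.$$

For small real $\varepsilon$ we have $X_\varepsilon\in U$. Expansion about the two-dimensional kernel at $\varepsilon=0$ gives, locally uniformly in $\zeta\in\mathbb C$,

$$\det M(\lambda+\varepsilon\zeta,X_\varepsilon)=c_0\varepsilon^2\left(aa'\zeta^2-|\rho^*\Phi(W)\rho'|^2\right)+O(\varepsilon^3),\qquad c_0\ne0 .$$

If $\rho^*\Phi(W)\rho'\ne0$, Hurwitz's theorem produces nonreal zeros, contrary to (4.1). Hence

$$\operatorname{adj}M(\lambda,X)\ \Phi(W)\ \operatorname{adj}M(\lambda,X')=0\qquad\text{for all }W. \tag{4.3}$$

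The same argument applies when $X'$ is replaced by any nearby Hermitian zero of $\Delta(\lambda,\cdot)$. By Lemma 4.2(3), the entries of (4.3), as polynomials in $X'$, are divisible by $\Delta(\lambda,X')$.

We may therefore put $X'=X$ in (4.3), and we find $\rho^*\Phi(W)\rho=0$ for all $W$. This says that $\nabla_X\Delta(\lambda,X)=0$, a contradiction. The claim is proved.

Choose the sign of $P$ so that one smooth zero at $\lambda_0$ is positive. By Lemma 4.2(2) and the claim, all smooth zeros with $\lambda$ in an open interval $J$ about $\lambda_0$ are positive.

(4) *Arbitrary zeros.* Let $\lambda_1\in J$ be a zero of $\Delta(\cdot,X)$ of multiplicity $k$, where $X\in U$. Pad $X$ to a large order $N$.

The complex analytic set $\{\Delta=0,\ \nabla_X\Delta=0\}$ meets the hyperplane $\lambda=\lambda_1$ in dimension at most $gN^2-2$. Near $(\lambda_1,X)$ it therefore has dimension at most $gN^2-1$, and its real points project to a null set of data. So there are data arbitrarily close to $X$ for which all $k$ zeros near $\lambda_1$ are smooth, and hence simple and positive.

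At each of these zeros, $\nu(M)$ drops by one as $\lambda$ increases. It follows that, for small $\eta>0$,

$$\nu(M(\lambda_1-\eta,X))-\nu(M(\lambda_1+\eta,X))=k .$$

By Rellich's theorem the eigenvalues of $M(\lambda,X)$ can be chosen analytic in $\lambda$. Their orders of vanishing at $\lambda_1$ add up to $k$, and at least $k$ of them pass from negative to positive. Thus exactly $k$ vanish, each with positive derivative. These derivatives are the eigenvalues of the form $M_\lambda$ on the kernel, which proves (4.2). ∎

## 5. CONSTRUCTION OF THE AUXILIARY MATRIX

In this section $A$ is irreducible and $U$ is connected. Put $\mathbb K=\mathbb C(\lambda)$. Choose a matrix $S$ over $\mathbb K$ such that $S^{-1}T(\lambda)S$ is block upper triangular and no diagonal block has a nontrivial invariant subspace over $\mathbb K$.

The symbol $\mathcal E$ denotes a finite set of values of $\lambda$, independent of $X$ and $N$, which will be enlarged finitely many times. At the outset it contains $\operatorname{spec}D$ and the poles of $S$ and $S^{-1}$.

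**LEMMA 5.1.** *For each $\mu\in\mathbb C$, the matrix $A-\mu I$ is generically nonsingular. Moreover, there is one nonzero diagonal block $\sigma(\lambda)$ such that, generically, the pencils of all the other diagonal blocks are nonsingular for every $\lambda\notin\mathcal E$.*

*Proof.* The cokernel of $\lambda I-A$ over $\mathbb D[\lambda]$ is $\mathbb D^m$, with $\lambda$ acting as $A$. This module is simple because $A$ is irreducible. The endomorphism $A-\mu I$ is not zero, so it is invertible over $\mathbb D$. The first assertion follows from Theorem A.1.

Thus every nonzero polynomial in $\mathbb C[\lambda]$ acts invertibly, and the cokernel is also a simple module over $\Lambda=\mathbb D\otimes_{\mathbb C}\mathbb K$. Both diagonal blocks of (3.1) are invertible over $\Lambda$. Hence the cokernel of $L_{T(\lambda)}$ over $\Lambda$ is isomorphic to the same simple module.

The pencil of each diagonal block acts injectively on columns over $\Lambda$. Indeed, after substitution of any complex number outside a finite set for $\lambda$, it is invertible over $\mathbb D$. The cokernels of these pencils are therefore the factors of a filtration of the simple module, and exactly one of them is nonzero. Let $\sigma$ be the corresponding block.

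The other pencils are invertible over $\Lambda$. Their inverses have the form $q(\lambda)^{-1}\sum_k\lambda^kR_k$, with $q\in\mathbb C[\lambda]$ and $R_k$ over $\mathbb D$. Add the zeros of these polynomials $q$ to $\mathcal E$ and apply Theorem A.1. ∎

The block $\sigma$ may split when a number is substituted for $\lambda$. This happens, for example, with polynomial preconditioning. The next lemma adjusts the signs of all the pieces at once.

**LEMMA 5.2.** *Suppose that $A$ has real eigenvalues on $U$. There is a polynomial matrix $P(\lambda)$, nonsingular outside $\mathcal E$, such that*

$$M(\lambda,X)=(P(\lambda)\otimes I)\,L_{\sigma(\lambda)}(X)=\sum_k\lambda^kM_k(X)$$

*is a polynomial in $\lambda$ with Hermitian coefficients, affine in $X$. It satisfies (4.2) for all real $\lambda\notin\mathcal E$.*

*Proof.*

(1) *Splitting the block.* The matrices over $\mathbb K$ that commute with $\sigma$ form a division algebra $\mathbb F$. By Theorem A.4 it is commutative. So it is the function field of a compact Riemann surface $\Gamma$, on which $\lambda$ is a meromorphic function.

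By the density theorem, the $\sigma_j$ generate the full commutant of $\mathbb F$. Hence, after enlarging $\mathcal E$, for $\lambda\notin\mathcal E$ the space on which $\sigma(\lambda)$ acts is a direct sum of subspaces $V_p$, one for each point $p\in\Gamma$ over $\lambda$. An element $\varphi\in\mathbb F$ acts on $V_p$ as the scalar $\varphi(p)$. The restrictions $\tau(p)$ of $\sigma(\lambda)$ to the $V_p$ are irreducible, pairwise dissimilar, and locally analytic in $\lambda$. By (3.2), Section 4 applies to each of them.

(2) *The essential points.* The points over $\mathbb R\setminus\mathcal E$ form finitely many open arcs. Suppose that two points $p_1,p_2$ of one arc are not essential. We claim that no $X\in U$ gives a zero of $\Delta(p,X)=\det L_{\tau(p)}(X)$ strictly between them.

For large $N$, the set of $X\in U_N$ with $\Delta(p_1,X)\Delta(p_2,X)\ne0$ is connected and dense, by Lemma 4.1. On this set the number of zeros between $p_1$ and $p_2$ is locally constant, by (4.1) and Rouché's theorem. At $X=\xi I$ the number is zero. A zero for any $X\in U$ would survive padding and small perturbation, so the claim follows.

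The inessential points of an arc thus form an interval, possibly empty or a single point. Add the $\lambda$-values of its endpoints to $\mathcal E$. Each arc is now either wholly essential or free of zeros. By Lemma 5.1 and (3.2), at least one arc is essential.

(3) *A Hermitian form.* For matrices over $\mathbb K$, let $*$ denote the adjoint with $\lambda$ treated as real. By Theorem 4.3, the linear equations $P\sigma_j=\sigma_j^*P$ have a nonzero solution for infinitely many $\lambda$. They therefore have a nonzero solution over $\mathbb K$. Replacing it by $P+P^*$ or $i(P-P^*)$, we may assume $P=P^*\neq0$. Schur's lemma shows that $P$ is invertible.

The map $\varphi\mapsto\varphi^\dagger=P^{-1}\varphi^*P$ is a conjugate-linear involution of $\mathbb F$ that fixes $\lambda$. It defines an antiholomorphic involution $\iota$ of $\Gamma$ by $\varphi^\dagger(p)=\overline{\varphi(\iota p)}$.

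Add the poles of $P$ and $P^{-1}$ to $\mathcal E$, and let $\lambda\notin\mathcal E$ be real. The identity $P\varphi^\dagger=\varphi^*P$ shows that $V_p$ and $V_q$ are orthogonal for the form $P(\lambda)$ unless $q=\iota p$. So $P(\lambda)$ pairs $V_p$ nondegenerately with $V_{\iota p}$, and $\tau(\iota p)$ is similar to $\tau(p)^*$.

If $p$ is essential, then $\tau(p)^*$ is similar to $\tau(p)$, and therefore $\iota p=p$. In that case $V_p$ is an orthogonal summand. The restriction of $P(\lambda)$ to it is a nonzero real multiple of the form in Theorem 4.3. The sign of this multiple is constant on each essential arc.

(4) *Correcting the signs.* By Theorem A.5 there is a nonzero $\varphi=\varphi^\dagger$ having these same signs on the essential arcs, except at finitely many points. The matrix $P\varphi$ is again a Hermitian solution of $P\sigma_j=\sigma_j^*P$, and its multiples are all positive.

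Multiply $P\varphi$ by a polynomial $qq^*$ that clears the denominators of $P\varphi$ and of all $P\varphi\sigma_j$. Call the result $P$, and enlarge $\mathcal E$ accordingly. For real $\lambda\notin\mathcal E$ and $X\in U$, the kernel of $M$ lies in the essential summands. The form $M_\lambda$ on the kernel is unaffected by an analytic change of basis. Hence (4.2) follows from Theorem 4.3. ∎

*Proof of Theorem 2.1.*

α ⇒ β. By the first assertion of Lemma 5.1, no finite set contains $\Sigma$. Apply Lemma 2.3.

β ⇒ γ. Replacing $A$ by $e^{-i\theta}A-irI$, we may assume that the line is the real axis. Take the rows of $S^{-1}$ that belong to $\sigma$ and multiply them by a common denominator, whose zeros we add to $\mathcal E$. Write the result as $\sum_k\lambda^kJ_k$. With $M_k$ from Lemma 5.2, define

$$V=\sum_kJ_kRA^k,\qquad G=\sum_{i,j\ge0}(A^*)^i\,V^*M_{i+j+1}V\,A^j . \tag{5.1}$$

The block Hankel matrix $(M_{i+j+1})$ is the standard symmetrizer of a Hermitian matrix polynomial [12]. The sums are finite, $G$ is Hermitian, and by Lemma 3.1 it has property (1) of Condition γ.

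Generically, $A$ has no eigenvalue in $\mathcal E$ and the second conclusion of Lemma 5.1 holds. Fix such an $X$. If $Av=\lambda v$, then $Vv=\sum_k\lambda^kJ_kRv$. By the remark after (3.2) and back substitution, $V$ maps $\ker(\lambda I-A)$ bijectively onto $\ker M(\lambda,X)$.

By (3.2), the algebraic multiplicity of $\lambda$ equals its order as a zero of $\det M$. By (4.2), that order is $\dim\ker M$. So $A$ is diagonalizable.

Let $v,v'$ be eigenvectors with eigenvalues $\lambda,\lambda'$, and put $\rho=Vv$, $\rho'=Vv'$. If $\lambda\ne\lambda'$, then (5.1) gives

$$v'^*Gv=\rho'^*\,\frac{M(\lambda,X)-M(\lambda',X)}{\lambda-\lambda'}\,\rho=0 .$$

Also $v^*Gv=\rho^*M_\lambda(\lambda,X)\rho>0$. The eigenspaces are thus mutually $G$-orthogonal, and $G$ is positive definite on each. Consequently $G$ is HPD and $GA$ is Hermitian. By continuity and padding, $G$ is positive semidefinite and $GA$ is Hermitian throughout $U$.

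γ ⇒ α. Generically $A$ is nonsingular, so $H=A^*GA$ is HPD. The matrix $e^{-i\theta}A-irI$ is self-adjoint with respect to $H$. The $H$-adjoint of $A$ is therefore a polynomial of degree one in $A$, and $A\in\mathrm{OD}(2,H)$ by [9]. ∎

## 6. THE CASE WHERE THE FORMULAS ARE DEFINED AT ZERO

We now assume the hypotheses of Theorem 2.2. For scalar data write $\hat A=x+iy$ and $A=A(x,y)$. The formulas are analytic for complex $x,y$ near zero. Equation (2.1) gives the identity of rational functions

$$\det A(x,y)=(x+iy)\,E\,(\operatorname{adj}A)\,F. \tag{6.1}$$

Thus $A(0,0)$ is singular, whereas $A(x,0)$ is nonsingular for $0<x\le1$. It follows that $\Sigma$ is infinite and accumulates at the origin. By Lemma 2.3, Condition β holds in either case, and the line passes through the origin. Multiplying $A$ and $F$ by a constant, we may assume that it is the real axis.

For small $x>0$ the eigenvalues of $A(x,0)$ are given by convergent Puiseux series. Those that tend to zero will be called *small branches*. Each has the form $\mu(x)=ax^e(1+o(1))$, with $a$ real and nonzero and $e>0$.

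Continuation around $x=0$ gives another branch, with leading coefficient $a\exp(2\pi ie)$, and this must be real too. So $2e$ is an integer. When $2e$ is odd, the branches with exponent $e$ occur in pairs of opposite sign.

**LEMMA 6.1.** *Either some small branch has exponent at least $2$, or two small branches of opposite sign both have exponent at least $1$.*

*Proof.* Suppose not. The exponent $3/2$ is then excluded. After changing the sign of $A$ if necessary, the small branches consist of pairs with exponent $1/2$ and of positive branches with exponent $1$. The order $k$ of the zero of $\det A(x,0)$ at $x=0$ is the sum of the exponents. So $k$ equals the number of positive small branches.

(1) *Localization.* Put $\chi(\lambda,x,y)=\det(\lambda I-A(x,y))$. Choose $\delta\in(0,1)$, and then $\eta\in(0,\delta)$, so small that the following statements hold.

- The formulas are defined for complex $|x|,|y|\le\delta$.
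- For $|\lambda|,|y|\le\eta$, the function $\chi(\lambda,\cdot,y)$ has no zero on $|x|=\delta$ and exactly $k$ zeros in $|x|<\delta$.
- The positive small branches have positive derivative on $(0,\delta]$ and exceed $\eta$ at $\delta$. No other branch takes a value in $(0,\eta]$ on that interval.

Take $\xi=(1,0)$ in Section 3, and fix $\lambda_0\in(0,\eta)$ outside $\operatorname{spec}D$ and the finite set of Lemma 3.2. Each positive small branch crosses the level $\lambda_0$ once. These crossings account for all $k$ zeros of $\chi(\lambda_0,\cdot,0)$ in $|x|<\delta$.

By (3.2), near $\lambda=\lambda_0$ the function $\chi$ is a nonvanishing factor times the product of the determinants $\Delta$ of the irreducible blocks. Consider one block for which $\Delta(\lambda_0,\cdot,0)$ has $k'>0$ zeros in $|x|<\delta$. Let $x_0$ be one of them. Near $(\lambda_0,x_0)$,

$$\Delta(\lambda,x,0)=(\text{nonvanishing factor})\prod_{i=1}^{\ell}\bigl(\lambda-\mu_i(x)\bigr),\qquad \mu_i(x_0)=\lambda_0,\quad\mu_i'(x_0)>0. \tag{6.2}$$

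(2) *Claim: $\lambda_0$ is essential for this block.* Let $N$ be arbitrary. Take a small $\varepsilon>0$, and a small ball in $U_N$ about $(x_0I,0)$ on which $\Delta(\lambda_0+\varepsilon,X)\neq0$. In this ball, the number of zeros of $\Delta(\cdot,X)$ in $(\lambda_0,\lambda_0+\varepsilon)$ is locally constant wherever $\Delta(\lambda_0,X)\ne0$.

By (6.2), at $X=(xI,0)$ this number is zero for $x<x_0$ and positive for $x>x_0$. So the zero set of $\Delta(\lambda_0,\cdot)$ disconnects the ball, and the claim follows from Lemma 4.1.

(3) *The zeros stay real.* Let $M$ be given by Theorem 4.3. By (4.2) and (6.2), the value of $\nu(M)$ just below the branches $\mu_i$ exceeds its value just above them by $\ell$. Since the branches increase, $\nu(M(\lambda_0,x,0))$ increases by $\ell$ as $x$ passes $x_0$. By (6.2), $\ell$ is also the multiplicity of $x_0$.

The same $M$ serves for every zero $x_0$ of this block. Summing over them gives

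$$\nu(M(\lambda_0,\delta,y))-\nu(M(\lambda_0,-\delta,y))=k' \tag{6.3}$$

for $y=0$. Both matrices in (6.3) are Hermitian and nonsingular for all real $|y|\le\eta$, whether or not the data lie in $U$. So (6.3) holds for all such $y$.

It follows that $\Delta(\lambda_0,\cdot,y)$ has at least $k'$ zeros in the interval $(-\delta,\delta)$, counted with multiplicity. By Rouché's theorem it has exactly $k'$ zeros in $|x|<\delta$. Hence all of them are real.

(4) *Conclusion.* A block with no zero in the disk at $y=0$ has none for $|y|\le\eta$. So for real $|y|\le\eta$, all zeros of $\chi(\lambda_0,\cdot,y)$ in $|x|<\delta$ are real. Let $\lambda_0\to0$. By Hurwitz's theorem the same is true of $\det A(\cdot,y)$. But by (6.1), $\det A(\cdot,\eta)$ vanishes at $x=-i\eta$. This is a contradiction. ∎

*Proof of Theorem 2.2.* Let $\Sigma_\kappa$ be the set of eigenvalues of the matrices $A(x,0)$, $1/\kappa\le x\le1$. By Lemma 6.1 there are constants $c_1,c_2>0$ with the following property. For large $\kappa$, with $I_\kappa=[c_1\kappa^{-2},c_2]$, either

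(i) $\Sigma_\kappa$ contains $I_\kappa$ or $-I_\kappa$, or

(ii) $\Sigma_\kappa$ contains both square roots of every point of $I_\kappa$.

Let $z_0,\dots,z_n$ be the extreme points of the Chebyshev polynomial of degree $n$ on $I_\kappa$. Let $l_i$ be the value at zero of the $i$th Lagrange polynomial for these nodes. The $l_i$ alternate in sign, so $\sum|l_i|$ is the modulus of that Chebyshev polynomial at zero. Thus, for $\kappa\ge\kappa_0$,

$$\sum_i|l_i|\le\left(\frac{\sqrt{c_2}+\sqrt{c_1}/\kappa}{\sqrt{c_2}-\sqrt{c_1}/\kappa}\right)^n\le e^{cn/\kappa}.$$

In case (i) use the nodes $z_i$, or their negatives, with weights $l_i$. In case (ii) use the nodes $\pm\sqrt{z_i}$ with weights $l_i/2$, and interpolate the even part of $p$. In both cases we obtain distinct points $\mu_j\in\Sigma_\kappa$ and weights $\omega_j$ such that

$$p(0)=\sum_j\omega_jp(\mu_j)\quad(\deg p\le n),\qquad \sum_j|\omega_j|\le e^{cn/\kappa}. \tag{6.4}$$

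Choose $x_j\in[1/\kappa,1]$ such that $\mu_j$ is an eigenvalue of $A(x_j,0)$, and let $\hat A=\operatorname{diag}(x_j)$. This matrix lies in $U$, and (2.2) follows from (6.4).

If $A$ is normal with respect to an HPD matrix $H$, take $H$-orthonormal eigenvectors $v_j$ for the $\mu_j$. Choose the initial error $e_0=\sum_j|\omega_j|^{1/2}v_j$. Every error in (2.3) has the form $p(A)e_0$ with $\deg p\le n$ and $p(0)=1$. By (6.4) and the Cauchy–Schwarz inequality,

$$1\le\|e_0\|_H\,\|p(A)e_0\|_H .$$

Since $\|e_0\|_H^2\le e^{cn/\kappa}$, this gives (2.3). ∎

## 7. SPECIAL CASES

### Generalized Normal Equations

For polynomial preconditionings of a general matrix, the last class treated in [16] is the only one, provided that an HPD preconditioner is allowed for it.

**COROLLARY 7.1.** *Let $\hat A=X_1+iX_2$, and let $A=\Pi\hat A$, where $\Pi$ is a nonzero $1\times1$ polynomial in the data. Suppose that Condition α holds on a connected family. Then, after $\Pi$ is multiplied by a nonzero constant, there are Hermitian polynomials $G$ and $C$, with $G$ generically HPD, such that $G\Pi=\hat A^*C$. Thus the preconditioned system is generically*

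$$G^{-1}\hat A^*C\hat A\,u=G^{-1}\hat A^*C\,\hat b .$$

*Proof.* Theorem 2.1 applies. The polynomial $A$ maps the open set $U_1$ into a line, so it maps all real scalar data into that line. Taking $\hat A=0$ shows that the line contains the origin, and we rotate it onto the real axis.

The relation $GA=A^*G$ holds on open sets of every order, so it is an identity of polynomials. Write it in the letters $\hat A,\hat A^*,X_3,\dots,X_g$. Every word on the left ends with $\hat A$, and every word on the right begins with $\hat A^*$. Hence $G\Pi\hat A=\hat A^*C\hat A$ with $C=C^*$, and we cancel $\hat A$. ∎

### The GCW Method

Suppose that the line in Theorem 2.1 misses the origin. After scaling $A$, it is the line $\operatorname{Re}\mu=1$, and then $G$ is the Hermitian part of $GA$. The iteration with $Z=G$ is therefore the GCW method for the equivalent system $GAw=Gb$. If the line contains the origin, a multiple of $GA$ is Hermitian. So every formula covered by Theorem 2.1 generically amounts either to HPD preconditioning of an explicit Hermitian system or to the GCW method for an explicit system.

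The original GCW formula is $A=X_1^{-1}\hat A$, with $G=X_1$. It solves HPD problems in one step, but it is not defined at $\hat A=0$. That hypothesis of Theorem 2.2 therefore cannot be removed.

### A Formula with a Parameter

Nor can one remove the hypothesis that $U$ contain arbitrarily small positive scalars. Let $a>0$, and let $U$ be the family on which $K=X_1-a^2I$ is HPD. Put

$$A=\begin{pmatrix}aI&-I\\K&aI+iX_2/a\end{pmatrix},\qquad G=\begin{pmatrix}K&0\\0&I\end{pmatrix}.$$

This is a shift of the usual first-order form of a gyroscopic system [22]. The solution of $Aw=(0,\hat b)$ is $w=(u,au)$, and $G(A-aI)$ is skew-Hermitian.

The eigenvalues are $a+i\omega$ with $|\omega|\le\|X_1\|^{1/2}+\|X_2\|/a$. By the Chebyshev bound, the number of steps per digit is

$$O\!\left(\|X_1\|^{1/2}/a+\|X_2\|/a^2\right).$$

A count of this order is known for accelerated splitting methods [4]. With $a^2=1/(2\kappa)$ it is $O(\sqrt\kappa)$ on the matrices of Theorem 2.2. So a formula without inverses can avoid the squared condition number, but by Theorem 2.2 no single such formula does so for all $\kappa$.

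### Normal Matrices

Theorem 2.2 cannot be proved by testing normal matrices alone. Consider

$$A=\begin{pmatrix}2X_1&X_2\\-X_2&\tfrac12X_1\end{pmatrix},\qquad A\begin{pmatrix}u\\2iu\end{pmatrix}=\begin{pmatrix}2\hat Au\\ i\hat Au\end{pmatrix}.$$

Let $\hat A$ be normal, with eigenvalues $x+iy$ in the sector $|y|<3x/4$. Then $A$ is diagonalizable, and its eigenvalues

$$\tfrac54x\pm\left(\tfrac9{16}x^2-y^2\right)^{1/2}$$

lie in $[x/2,2x]$. Simplification is thus possible, with no squaring. However, the two branches have opposite signs for the form $\operatorname{diag}(I,-I)$. Where they meet, arbitrarily small nonnormal perturbations drive them off the real axis, as in step (3) of Theorem 4.3.

### Reducible Formulas

Irreducibility cannot be omitted from Theorem 2.1. On the family where $-X_1$ and $X_2$ are HPD, the matrix

$$A=\begin{pmatrix}X_1&X_3\\0&X_2\end{pmatrix}$$

is nonsingular and diagonalizable with real eigenvalues. So Conditions α and β hold.

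If Condition γ held, the formula $Y=G_{11}^{-1}G_{12}$ would generically solve $X_1Y-YX_2=X_3$. A rank-one change of $X_3$ changes the value of a formula by a matrix whose rank is bounded independently of $N$. But in eigenvector bases of $X_1$ and $X_2$, it changes $Y$ by a diagonally scaled Cauchy matrix, which generically has rank $N$. Hence Condition γ fails.

## APPENDIX A. RESULTS QUOTED FROM ALGEBRA

**THEOREM A.1** (see [1, 5, 8]). *Rational expressions in noncommuting variables that are defined at some matrix tuple, identified when they agree wherever both are defined, form a skew field $\mathbb D$. Each element of $\mathbb D$ is defined outside a proper algebraic subset of the tuples of order $N$, for every sufficiently large $N$. A square matrix over $\mathbb D$ that is nonsingular at some tuple is invertible over $\mathbb D$.*

**THEOREM A.2** (Helton, Klep, and Volčič [13]). *If $T$ is an irreducible tuple of complex matrices, then $\det L_T(X)$ is an irreducible polynomial in the entries of a complex tuple $X$ of order $N$, for every sufficiently large $N$.*

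**THEOREM A.3** (Klep and Volčič [17]). *If $T$ and $T'$ are irreducible and their pencils are singular at the same complex tuples of every order, then $T$ and $T'$ are simultaneously similar.*

By padding, it is enough to know the hypothesis of Theorem A.3 for all large orders.

**THEOREM A.4** (Tsen; see [11]). *Every finite-dimensional division algebra over $\mathbb C(\lambda)$ is commutative.*

**THEOREM A.5** (Witt [25]). *Let $\iota$ be an antiholomorphic involution of a compact Riemann surface. Divide its fixed curves into finitely many arcs, and assign a sign to each arc. Then some nonzero meromorphic function $\varphi$, with $\varphi(\iota p)=\overline{\varphi(p)}$, has the assigned signs except at finitely many points.*
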